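\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\begin{center}
{\large\bf A note on the settling time of weakly coupled expanding circle maps: all-to-all finite-time synchronization as a coalescent}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Criteria for finite-time synchronization ask for a coupling that is strong enough for the given initial state. In this note we find the settling time in the opposite regime, for $N$ identical chaotic nodes on the circle. Each node is an impulsive system with a smooth expanding time-one map. The nodes are coupled all-to-all, with constant strength $\alpha$, through a function $\phi$ that is smooth away from the origin and varies regularly there, together with its first two derivatives, like $s^p$, $0<p<1$. For all small $\alpha$, almost every initial state synchronizes in finite time. Define $\eps$ by $\int_0^\eps ds/\phi(s)=\alpha$. As $\alpha\to0$, with $N$ and the initial density fixed, the clusters of synchronized nodes converge in law on the time scale $1/\eps$ to a Marcus--Lushnikov coalescent. Clusters of weights $m$ and $m'$ merge at rate $\kappa(m+m')^{1/(1-p)}$, with an explicit $\kappa$. This gives the limit law of the settling time.
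\end{abstract}

Key words: Finite-time synchronization; Settling time; Expanding map; Coalescent

\section{Introduction}
A coupling that is not Lipschitz at zero can make the nodes of a network agree exactly after a finite time. For finite-time and fixed-time convergence, see Bhat and Bernstein 2000; Wang and Xiao 2010; Polyakov 2012. For the sticking of particles and phase oscillators, see Bertozzi et al 2009; Park et al 2021. Lu, Liu and Chen 2016 treated time as a function of the Lyapunov function $V$, so that $\dot V=-\mu(V)$ has settling time $\int_0^{V(0)}dV/\mu(V)$. They deduced that a network synchronizes in finite time if its coupling strength exceeds a multiple of $V(0)/\mu(V(0))$. For weak coupling this covers only a thin neighborhood of the synchronous states. We ask what the settling time is for the other initial states when the nodes are chaotic.

With smooth coupling, synchronous chaos is stable only above a threshold (Fujisaka and Yamada 1983; Lu and Chen 2004). Synchronization times near that threshold were studied by Cencini and Torcini 2005. Lai and Grebogi 1993 proposed to wait for a chance encounter and then apply a small control. The rigorous works closest to ours are Keller and Liverani 2009, Faranda et al 2018 and Bahsoun and S\'elley 2022. They give rates and exponential laws for the first visit of coupled expanding maps to a prescribed small set, such as a strip around the diagonal. Here the capturing set is created by the coupling. Near it the coupling is as strong as the chaos, however small its coefficient, and the mergers must be followed until one cluster remains.

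Let $\TT=\mathbb R/\mathbb Z$. We consider $N\ge2$ nodes with weights $m_j>0$:
\begin{align}\label{model}
\dot x_i=f(x_i)+\alpha\sum_{j=1}^Nm_j\phi(x_j-x_i),\qquad x_i(n)=g(x_i(n^-)),\quad n=1,2,\dots
\end{align}
With equal weights and $\mu(s^2)=s\phi(s)$, the differential equation is the scalar model of Lu, Liu and Chen on the complete graph. The impulses supply the chaos. Let $S_t$ be the solution map of an isolated node from time $0$, and put $T=S_1$. We assume the following.
\begin{enumerate}
\item[(A1)] $f:\TT\to\mathbb R$ and $g:\TT\to\TT$ are smooth, and $T'>1$.
\item[(A2)] $\phi:\TT\to\mathbb R$ is continuous, odd, and smooth away from $0$. It has $\phi'(s)>0$ for small $s>0$, and $s\phi''(s)/\phi'(s)\to p-1$ as $s\downarrow0$, where $0<p<1$.
\end{enumerate}
An example is $\phi(s)=\sin(2\pi s)/|\sin\pi s|^{1-p}$. Write
\begin{align*}
k=1-p,\qquad I(v)=\int_0^v\frac{ds}{\phi(s)},\qquad \eps=I^{-1}(\alpha),\qquad R_t(x)=\int_0^tS_s'(x)^{-k}ds .
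\end{align*}
Thus $\eps$ is given by the inverse function of the settling-time integral.

To explain the idea, take $\phi(s)=s^p$ for small $s>0$, and two nodes of total weight $M$ near $x$. If the node dynamics is linearized, their distance is
\begin{align*}
v(t)=S_t'(x)\big[v(0)^k-M\eps^kR_t(x)\big]_+^{1/k}.
\end{align*}
So the nodes merge if $v(0)<\eps(MR_\infty(x))^{1/k}$. Let $h$ be the invariant probability density of $T$, which is smooth and positive. Independent nodes that were far apart one step earlier arrive at $(x,x)$ with density
\begin{align*}
q(x)=\sum_{\substack{y,y'\in T^{-1}x\\ y\ne y'}}\frac{h(y)h(y')}{T'(y)T'(y')}>0 .
\end{align*}
This suggests the merging rate $\eps\kappa M^{1/k}$, where
\begin{align}\label{kappa}
\kappa=2\int_\TT q(x)R_\infty(x)^{1/k}dx .
\end{align}
We prove that this rate governs the whole network. Let $\Pi(n)$ be the partition of the nodes into blocks with equal states at time $n$. Let $t^*$ be the first time at which all states are equal. For a block $A$, put $m_A=\sum_{i\in A}m_i$.

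\begin{theorem}\label{main}
Fix $N$ and the weights, and assume (A1) and (A2).
\begin{enumerate}
\item There is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, we have $t^*<\infty$ for Lebesgue almost every initial state of (\ref{model}).
\item Let the initial state have any fixed probability density on $\TT^N$. As $\alpha\to0$, the process $\Pi(\lfloor t/\eps\rfloor)$ converges in law to the Markov chain that starts from singletons and in which any two blocks $A,B$ merge at rate
\begin{align}\label{rate}
\kappa\,(m_A+m_B)^{1/(1-p)} .
\end{align}
That is, the successive partitions and the jump times converge jointly. In particular, $\eps t^*$ converges in law to the absorption time of this chain.
\end{enumerate}
\end{theorem}

The limit is a coalescent in the sense of Marcus 1968 and Lushnikov 1978; see Aldous 1999.

\begin{remark}
Take $f=0$, $g(x)=2x$, $\phi(s)=\sqrt s$ for small $s>0$, and two nodes of unit weight. Then $\eps=\alpha^2/4$ and $\kappa=6+4\sqrt2$. Hence $\alpha^2t^*$ is asymptotically exponential with rate $6+4\sqrt2$.
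\end{remark}

\begin{remark}
The condition of Lu, Liu and Chen requires all nodes to start within $O(\eps)$ of each other. Such states have measure $O(\eps^{N-1})$. The settling time nevertheless has order $1/\eps$ for every $N$, because clusters form one merger at a time. With unit weights and $j$ blocks, Jensen's inequality bounds the sum of the rates (\ref{rate}) below by $\kappa\binom j2(2N/j)^{1/k}$. Summing the reciprocals shows that the mean absorption time of the limit chain is $O(1/N)$.
\end{remark}

\begin{remark}
If $\phi$ were smooth, the time-one map of (\ref{model}) would be expanding for small $\alpha$. Almost every orbit would then be dense in $\TT^N$ and would not synchronize even asymptotically. Under (A2), on the other hand, the synchronization is not fixed-time. We shall see that for every $n$ a nonempty open set of states has no collision up to time $n$.
\end{remark}

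The main difficulty is that three or more nodes can stay at distances of order $\eps$ for a long time without merging. We must show that such groups cannot form an attractor. This follows from an eigenvalue inequality, Proposition \ref{eig}, which holds for all weights and all $p\in(0,1)$. After that, we follow the usual plan for systems with small holes, as in Keller and Liverani 2009: we find the density of the surviving states and compute its flux into the hole.

\section{Finite-time synchronization as a coalescent}
Below, $\alpha$ is small. The constants $C,c>0$ and $\theta\in(0,1)$ do not depend on $\alpha$ and may change from line to line. The symbol $o(1)$ refers to $\alpha\to0$. Step $n$ is the time interval $(n-1,n]$, and $\sigma(s)=\mathrm{sign}(s)|s|^p$.

\subsection{Collisions and backward branches}
By (A2), $\phi$ is concave for small $s>0$ and $\phi'$ is regularly varying of index $-k$. Karamata's theorem and Potter's bounds (Bingham et al 1987, Section 1.5) give
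\begin{align}\label{rv}
I(v)\sim\frac{v}{k\phi(v)},\qquad \frac{I(\eps s)}{\alpha}\to s^k,\qquad \alpha=\eps^{k+o(1)},\qquad \frac\alpha\eps\phi(\eps s)\to\frac{\sigma(s)}k .
\end{align}
The last limit holds locally in $C^1$ for $s\ne0$. They also give, for each $c>0$,
\begin{align}\label{potter}
\alpha|\phi'(s)|\le C(\eps/|s|)^{k/2},\qquad \alpha|\phi''(s)|\le C/\eps\qquad(c\eps\le|s|\le1/2).
\end{align}

Since $\phi'$ is bounded below, the vector field in (\ref{model}) is one-sided Lipschitz for the inner product $\langle w,\tilde w\rangle=\sum m_iw_i\tilde w_i$. Solutions are therefore unique in forward time. On bounded time intervals they are Lipschitz in the initial state, uniformly in $\alpha$, and within $O(\alpha)$ of the uncoupled solutions. Nodes that collide stay together, and the blocks again obey (\ref{model}), with the weights $m_A$.

Let $v=x_j-x_i>0$ be small. For any third node, $\phi(x_j-x_l)-\phi(x_i-x_l)$ lies between $-Cv$ and $C\phi(v)$. Hence, between impulses, $\dot v\le Cv$ and
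\begin{align*}
-C\big(I(v)+\alpha\big)\le\frac d{dt}I(v)\le CI(v)-\alpha(m_i+m_j).
\end{align*}
Together with (\ref{rv}), this yields three facts.
\begin{enumerate}
\item[(a)] Within one step, a distance grows at most by a constant factor $\Lambda$.
\item[(b)] There is $c_0>0$ such that a pair within $c_0\eps$ at time $n$ merges before time $n+1$.
\item[(c)] For each $K$ there is $K'$ such that a pair within $K\eps$ at some time in $[n,n+1)$ was within $K'\eps$ at time $n$.
\end{enumerate}

Let $F$ be the time-one map of (\ref{model}), and let $d(z)$ be the least distance between two nodes of $z\in\TT^N$. Put
\begin{align*}
X=\{d>0\},\qquad Y=\{d>c_0\eps\},\qquad H(z)=\prod_ih(z_i).
\end{align*}
By (a), backward solutions from $X$ never collide. So $F:F^{-1}X\to X$ is a smooth covering with $(\deg T)^N$ sheets, and $F^{-n}X$ is open and nonempty for all $n$. By (b), $F^{-1}X\subset Y$.

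A \emph{branch} of length $n$ from $z\in X$ is a sequence $z=z_0,z_1,\dots,z_n$ with $Fz_j=z_{j-1}$. Its \emph{derivative} is $\partial z_n/\partial z$, and its \emph{weight} is the determinant of this matrix. Let $\LL^n\rho(z)$ be the sum, over all these branches, of the weight times $\rho(z_n)$. If $\rho$ is the initial density, then $\LL^n\rho$ is the density at time $n$ of the states that have had no collision. By (a) and (\ref{potter}), a branch of length one from $Y$ has bounded derivative, and the logarithm of its weight has gradient $O(1/\eps)$.

\subsection{Groups of nodes on the line}
For $b_1<\dots<b_r$, define
\begin{align*}
(L(b)w)_i=\sum_{j\ne i}m_j\sigma'(b_i-b_j)(w_i-w_j).
\end{align*}
This matrix is self-adjoint for $\langle\cdot,\cdot\rangle$. Let $\lambda(b)$ be its largest eigenvalue.

\begin{proposition}\label{eig}
If $b_i-\sum_jm_j\sigma(b_i-b_j)$ does not depend on $i$, then $\lambda(b)<1$.
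\end{proposition}

\begin{proof}
We may assume $r\ge2$. The hypothesis says that $\sum_jm_j\sigma'(x-b_j)$ has mean $1$ over each gap $[b_i,b_{i+1}]$.

For a given $i$, let $a,a'$ be the lengths of the gaps to the left and right of $b_i$. A missing gap has length $\infty$. Let $\pi_i$ be the probability measure that is uniform on each of these gaps, with masses proportional to $1/a$ and $1/a'$. If $1<i<r$, its barycenter is $b_i$, and $\sigma'(\cdot-b_j)$ is convex on its support for $j\ne i$. If $i=1$ or $i=r$, that function attains its minimum over the support at $b_i$. In both cases $\int\sigma'(x-b_j)d\pi_i\ge\sigma'(b_i-b_j)$. Therefore
\begin{align*}
1-\sum_{j\ne i}m_j\sigma'(b_i-b_j)\ge m_i\int\sigma'(x-b_i)d\pi_i .
\end{align*}
With $y_i=m_iw_i$, it follows that
\begin{align}\label{form}
\langle w,w-L(b)w\rangle\ge\sum_iy_i^2\int\sigma'(x-b_i)d\pi_i+\sum_{i\ne j}y_iy_j\sigma'(b_i-b_j).
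\end{align}

The function $\sigma'(s)$ is a positive multiple of $\int_0^\infty e^{-\xi|s|}\xi^{k-1}d\xi$. So it suffices to show that the right side of (\ref{form}) is positive for $y\ne0$ when $\sigma'$ is replaced by $e^{-\xi|s|}$. We show this for arbitrary points $b_i$, and may thus take $\xi=1$. The expression is then $y^TEy-\sum_ie_iy_i^2$, where $E=(e^{-|b_i-b_j|})$ and
\begin{align*}
e_i=\frac{\chi(a)+\chi(a')}{1/a+1/a'},\qquad \chi(a)=\frac{a-1+e^{-a}}{a^2}=\int_0^1(1-t)e^{-at}dt .
\end{align*}
The matrix $E$ is the covariance matrix of a Gaussian Markov chain, and has the familiar tridiagonal inverse. With $\omega_i=e^{-(b_{i+1}-b_i)}$,
\begin{align*}
y^TE^{-1}y&=y_1^2+\sum_{i<r}\frac{(y_{i+1}-\omega_iy_i)^2}{1-\omega_i^2}\\
&=\frac{y_1^2+y_r^2}2+\sum_{i<r}\frac{(1+\omega_i^2)(y_i^2+y_{i+1}^2)-4\omega_iy_iy_{i+1}}{2(1-\omega_i^2)}\\
&\le\frac{y_1^2+y_r^2}2+\sum_{i<r}\frac{1+\omega_i}{1-\omega_i}\cdot\frac{y_i^2+y_{i+1}^2}2 .
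\end{align*}
Inverting, $E$ dominates the diagonal matrix with entries $2/(\coth\frac a2+\coth\frac{a'}2)$. It remains to see that these entries exceed $e_i$. Both $\chi$ and $\coth$ are decreasing, so
\begin{align*}
\big(\chi(a)+\chi(a')\big)\Big(\coth\frac a2+\coth\frac{a'}2\Big)&\le2\chi(a)\coth\frac a2+2\chi(a')\coth\frac{a'}2\\
&<\frac2a+\frac2{a'} .
\end{align*}
The last step holds because, for finite $a$, the inequality $a\chi(a)<\tanh\frac a2$ is equivalent to $a<\sinh a$.
\end{proof}

Let $\Theta_\tau$ be the flow of the time-reversed consensus system
\begin{align}\label{rep}
\frac{dy_i}{d\tau}=\frac1k\sum_jm_j\sigma(y_i-y_j),\qquad y_1<\dots<y_r .
\end{align}
We allow infinite gaps, meaning that the nodes on the two sides do not interact.

\begin{proposition}\label{line}
There are $C$ and $\beta\in(0,1)$ such that $\|D\Theta_\tau(y)\|\le C(1+\tau)^{\beta/k}$ for all $\tau\ge0$ and all $y$ with gaps in $[c_0,\infty]$.
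\end{proposition}

\begin{proof}
Put $b=(1+\tau)^{-1/k}y(\tau)$ and $s=k^{-1}\log(1+\tau)$. Then (\ref{rep}) and its variational equation become
\begin{align*}
\frac{db_i}{ds}=-b_i+\sum_jm_j\sigma(b_i-b_j),\qquad \frac{dw}{ds}=L(b)w .
\end{align*}
So it suffices to prove $\int_0^s\lambda(b)\le\beta s+C$.

A gap $a$ of $b$ satisfies
\begin{align*}
\frac d{ds}\log a=-1+\sum_jm_j\frac{(l_j+a)^p-l_j^p}{a},
\end{align*}
where $l_j$ is the distance from $b_j$ to the gap. Each quotient lies in $[0,(l_j+a)^{-k}]$, and two of them equal $a^{-k}$. Hence, for a small $c\le c_0$, the compact cube of gaps $[c,\infty]^{r-1}$ is forward invariant. The right side above and $\lambda$ are continuous on this cube. Finite gaps stay finite and infinite gaps stay infinite, so we have a continuous semiflow on it.

On each face, every group of nodes at finite distances, centered at its weighted mean, follows the gradient flow of
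\begin{align*}
\frac12\sum_im_ib_i^2-\frac1{1+p}\sum_{i<j}m_im_j|b_i-b_j|^{1+p}.
\end{align*}
By Poincar\'e recurrence, every invariant probability measure is carried by the rest points. These form a compact set, on which $\lambda<1$ by Proposition \ref{eig}. Choose $\beta<1$ larger than the maximum of $\lambda$ on this set. If arbitrarily long orbit segments had an average of $\lambda$ above $\beta$, a limit of their empirical measures would be an invariant measure with $\int\lambda\ge\beta$. This is impossible, and the bound follows.
\end{proof}

\subsection{Contraction of the backward branches}
\begin{proposition}\label{back}
Every branch of length $n$ from $Y$ has derivative of norm at most $C\theta^n$. Moreover, there is $\gamma>0$ such that, with $u=(\eps/d)^\gamma$, the following hold on $Y$ for $n\le\eps^{-\gamma}$:
\begin{align}\label{bounds}
\LL^n1\le C,\qquad \LL^nu\le C(\theta^nu+\eps^\gamma),\qquad |\LL^nH-H|\le C(u+n\eps^\gamma).
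\end{align}
\end{proposition}

\begin{proof}
Fix $n$, let $\alpha\to0$, and take any points $z\in Y$. Along a subsequence, the branches of length $n$ from $z$ converge to the branches of the uncoupled network. We may also assume that all distances at integer times, divided by $\eps$, converge in $[c_0,\infty]$. Call the nodes with a common limit position a group. By (a), groups can only split along a branch. So splitting occurs in at most $N-1$ steps, each of which has bounded derivative.

Consider a stretch of $l$ steps without splitting, and let its time run from $0$ to $l$. A group follows an orbit $S_t(x)$; put $J=(T^l)'(x)$. By (\ref{potter}), interactions across infinite rescaled distances disappear from the equations for the gaps and from the variational equation. By (\ref{rv}), the rescaled relative positions of nodes at finite distances satisfy, in the limit,
\begin{align*}
\dot v_i=f'(S_tx)v_i+\frac1k\sum_jm_j\sigma(v_j-v_i),
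\end{align*}
and they are multiplied by $g'$ at the impulses. The substitution $v=S_t'(x)y/J$ turns this into (\ref{rep}), with time reversed and reparametrized. Thus the derivative over the stretch converges to a block diagonal matrix, and the block of the group is
\begin{align*}
J^{-1}D\Theta_\tau,\qquad \tau=J^kR_l(x)\le CJ^k .
\end{align*}
By Proposition \ref{line}, the block has norm at most $CJ^{\beta-1}\le C\theta^l$. The limit derivative of the whole branch therefore has norm at most $C\theta^n$, with constants independent of $n$. So, for one large $n$ and all small $\alpha$, every branch of length $n$ from $Y$ has derivative of norm at most $1/2$. Branches stay in $Y$, and iteration proves the first assertion.

The block above has the eigenvector $(1,\dots,1)$ with eigenvalue $J^{-1}$. Its determinant is $J^{-1}$ for a single node, and at most $CJ^{-1}\theta^l$ for a larger group. Also, the sum of $J^{-1}$ over the inverse branches of $T^l$ is at most $\max h/\min h$. Now consider the limit branches that still have a group of two or more nodes at their end $z_n$. They have such a group in every stretch. There are at most $Cn^N$ choices for the splitting steps and for the inverse branches used in those steps. Hence these limit branches have total weight at most $Cn^N\theta^n$.

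Fix $n_0$ for which this bound is below $1/8$. Then fix $\gamma\in(0,k/2]$ with $\Lambda^{\gamma n_0}\le2$, so that $u(z_{n_0})\le2u(z)$ by (a). Suppose that $\alpha\to0$ and $d(z)\to0$. The branches just considered contribute at most $u(z)/4$ to $\LL^{n_0}u(z)$. The others contribute $O(\eps^\gamma)=o(u(z))$. So $\LL^{n_0}u\le u/2$ when $\alpha$ and $d(z)$ are below suitable constants. For larger $d(z)$ we have $\LL^{n_0}u\le C\eps^\gamma$ by (a). Thus
\begin{align}\label{drift}
\LL^{n_0}u\le\tfrac12u+C\eps^\gamma\quad\text{on }Y .
\end{align}

A branch of length one ends within $O(\alpha)$ of the corresponding uncoupled branch. By (\ref{potter}), the logarithms of their weights differ by $O(u)$. Since $H$ is invariant for the uncoupled network, and $\alpha\le Cu$,
\begin{align}\label{one}
|\LL H-H|\le Cu,\qquad \LL u\le Cu .
\end{align}
For a large constant $A$, (\ref{drift}) and (\ref{one}) give $\LL^{n_0}(H+Au)\le(1+C\eps^\gamma)(H+Au)$. The function $H+Au$ is bounded above and below on $Y$, so the first bound in (\ref{bounds}) follows. Iterating (\ref{drift}) gives the second. The third follows by summing $\LL^j(\LL H-H)$ over $j<n$.
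\end{proof}

\subsection{The density of the surviving states}
We use the following standard fact (Viana 1997, Chapter 2; Baladi 2000, Chapter 2). Let $\tilde F$ be sufficiently $C^2$-close to the expanding map $T\times\dots\times T$, and let $\mathcal P$ be its transfer operator. Then $\tilde F$ has an invariant probability density $\tilde H$, and
\begin{align}\label{gap}
\Big\|\mathcal P^n\xi-\tilde H\int\xi\Big\|_\infty\le C\theta^n\big(\|\xi\|_\infty+\mathrm{Lip}\,\xi\big),
\end{align}
with constants uniform in $\tilde F$. Moreover, $\tilde H\to H$ uniformly as $\tilde F\to T\times\dots\times T$ in $C^2$.

Put $\ell=\lceil(\log\eps)^2\rceil$ and $\|\rho\|=\sup_Y|\rho|+\eps\sup_Y|\nabla\rho|$.

\begin{proposition}\label{relax}
Uniformly over nonnegative $\rho\in C^1(Y)$ and $2\ell\le n\le4\ell$,
\begin{align*}
\sup_Y\Big|\LL^n\rho-\LL^\ell H\int_Y\rho\Big|=o(1)\|\rho\|,\qquad \|\LL^n\rho\|\le C\int_Y\rho+o(1)\|\rho\| .
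\end{align*}
\end{proposition}

\begin{proof}
Let $\delta=\alpha^{1/3}=\eps^{k/3+o(1)}$. Multiply $\phi$ by a smooth cutoff that vanishes for $|s|\le\delta/(2\Lambda)$ and equals $1$ for $|s|\ge\delta/\Lambda$. The modified coupling has $C^2$ norm $O(\alpha\delta^{-2})=o(1)$. So (\ref{gap}) applies to the modified time-one map $\tilde F$.

Let $\ell\le j\le3\ell$ and $d(z)\ge\sqrt\delta$. Call a branch of $F$ of length $j$ from $z$ good if $d(z_i)\ge\delta$ for all $i$. By (a), a good branch is also a branch of $\tilde F$, with the same weight. By (\ref{bounds}), the other branches of $F$ have total weight at most
\begin{align*}
\sum_{i\le j}\LL^i\big(1_{\{d<\delta\}}\LL^{j-i}1\big)(z)\le C(\delta/\eps)^\gamma\sum_{i\le j}\LL^iu(z)\le C\ell\delta^{\gamma/2}=o(1).
\end{align*}
Both $\LL^jH(z)$ and $\mathcal P^jH(z)$ equal $H(z)+o(1)$, and $H$ is bounded below. So the other branches of $\tilde F$ also have total weight $o(1)$.

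Let $\xi$ be $\rho$ times a cutoff that equals $0$ for $d\le\delta/2$, equals $1$ for $d\ge\delta$, and is linear in $d$ in between. Then $\mathrm{Lip}\,\xi\le C\|\rho\|/\eps$ and $\int\xi=\int_Y\rho+O(\delta)\|\rho\|$. Since $\theta^\ell/\eps\to0$, (\ref{gap}) gives
\begin{align*}
\LL^j\rho(z)=\mathcal P^j\xi(z)+o(1)\|\rho\|=H(z)\int_Y\rho+o(1)\|\rho\| .
\end{align*}
On the rest of $Y$, the difference $\LL^j\rho-H\int_Y\rho$ is $O(\|\rho\|)$. By (\ref{bounds}),
\begin{align*}
\LL^\ell1_{\{d<\sqrt\delta\}}\le C(\sqrt\delta/\eps)^\gamma(\theta^\ell+\eps^\gamma)=o(1)\quad\text{on }Y .
\end{align*}
Applying $\LL^\ell$ therefore proves the first assertion.

By Proposition \ref{back} and the chain rule, the logarithm of the weight of a branch of any length has gradient $O(1/\eps)$. Hence $\eps|\nabla\LL^n\rho|\le C\LL^n\rho+C\theta^n\|\rho\|$, which proves the second assertion.
\end{proof}

\subsection{The flux into collisions}
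Let $D_r=\{z\in X:F^rz\in X,\ F^{r+1}z\notin X\}$ be the set of states whose first collision occurs in step $r+1$. We write $|D_r|$ for its Lebesgue measure.

\begin{proposition}\label{flux}
Fix $r\ge0$. Then $|D_r|=O(\eps)$. As $\alpha\to0$, the image of $\eps^{-1}H1_{D_r}dz$ under $F^{r+1}$ converges in total variation to $\sum_{i<j}\nu_r^{ij}$. Here $\nu^{ij}_r$ is absolutely continuous on the torus $\{x_i=x_j\}$, and its mass is
\begin{align}\label{mass}
2(m_i+m_j)^{1/k}\int_\TT\Big[h^2\big(R_{r+1}^{1/k}-R_r^{1/k}\big)+qR_r^{1/k}\Big]dx .
\end{align}
\end{proposition}

\begin{proof}
We discard the null set of states whose first collision is caused by an impulse. By (c), there is $K$ such that a pair farther apart than $K\eps$ at time $n$ stays farther apart than $\eps$ on $[n,n+1)$. For $z\in D_r$, let $l\le r$ be the first integer with $d(F^lz)\le K\eps$. On the states with a given $l$, the map $F^l$ has bounded multiplicity, and its Jacobian is bounded below by (\ref{potter}). Hence $|D_r|=O(\eps)$.

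Let $A_\eta$ be the set of states in which two different pairs have images under $T^{r+1}$ within distance $\eta$. Suppose $z\in D_r\cap A_\eta$ and $\alpha$ is small. Then $F^lz$ has one pair within $K\eps$, and a different pair whose images under $T^{r+1-l}$ are within $2\eta$. So $|D_r\cap A_\eta|\le C\eta\eps$. It is therefore enough to prove convergence outside $A_\eta$, for each small $\eta$, and then let $\eta\to0$.

Outside $A_\eta$, exactly one pair $i,j$ collides by time $r+1$, and all other distances stay bounded below on $[0,r+1]$. Put $M=m_i+m_j$. Apply (c) backward, step by step. We find an integer $s\in[0,r]$ such that the pair is $O(\eps)$-close from time $s$ on, and either $s=0$ or the two nodes lie on different inverse branches of $g$ just before time $s$. In the second case, (a) shows that all distances are bounded below before time $s$, so $F^s$ is locally $C^1$-close to the uncoupled map.

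At time $s$ use the coordinates $v=(x_j-x_i)/\eps$ and $\bar x\in\TT^{N-1}$. The vector $\bar x$ consists of the weighted mean $x$ of the pair and of the other positions. Lebesgue measure becomes $\eps\,dv\,d\bar x$, and $v$ is bounded. The density that $H$ carries to time $s$ along the orbits just described converges to
\begin{align*}
h(x)^2\prod_{l\ne i,j}h(x_l)\quad\text{if }s=0,\qquad\quad q(x)\prod_{l\ne i,j}h(x_l)\quad\text{if }s\ge1 .
\end{align*}

From time $s$ until the collision, put $\zeta=I(|x_j-x_i|)/\alpha$. The other nodes change the relative velocity by $O(\alpha|x_j-x_i|)$. By (\ref{rv}),
\begin{align*}
\zeta(s)\to|v|^k,\qquad \dot\zeta=\big(kf'(S_{t-s}x)+o(1)\big)\zeta-M,
\end{align*}
and each impulse multiplies $\zeta$ by $(g')^k+o(1)$. So the indicator of a collision in step $r+1$ converges almost everywhere to the indicator of
\begin{align}\label{window}
MR_{r-s}(x)<|v|^k\le MR_{r-s+1}(x).
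\end{align}
Thus the part of $\eps^{-1}H1_{D_r}$ with given $i,j,s$ has, at time $s$, a density that converges in $L^1(dv\,d\bar x)$. Integrating over (\ref{window}), summing over $s$ and letting $\eta\to0$ gives (\ref{mass}).

It remains to carry this density to time $r+1$. The mutual force of the pair cancels in the equation for $\bar x$. That equation and its impulses differ from the uncoupled ones by terms whose size and Lipschitz constant, as functions of the full state, are $O(\alpha+\eps)$. The full solution is uniformly Lipschitz in its initial state. Hence, for fixed $v$, the map $\bar x(s)\mapsto\bar x(r+1)$ converges locally in Lipschitz norm to the coordinatewise map $T^{r+1-s}$, which is a local diffeomorphism. By the change of variables formula, the images of a continuous density with small support converge in $L^1$. By approximation, so do the images of any $L^1$-convergent family of densities. Integration over $v$ finishes the proof.
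\end{proof}

\subsection{The law of the settling time}
\begin{proof}[Proof of Theorem \ref{main}]
First let the initial density $\rho_0$ be smooth. Put $\rho_n=\LL^n\rho_0$ and $Q_n=\int_Y\rho_n$. Let $P_n=\int_X\rho_n$ be the probability of no collision up to time $n$. By (b), $Q_{n+1}\le P_{n+1}\le Q_n$.

Since $Y\setminus F^{-1}Y\subset D_0\cup D_1$, we have $Q_n-Q_{n+1}\le C\eps\sup_Y\rho_n$. With (\ref{bounds}), this gives $Q_n-Q_{n+5\ell}=o(1)\|\rho_n\|$. Proposition \ref{relax} and induction now show that, for small $\alpha$, $\|\rho_n\|\le CQ_n$ at all multiples $n$ of $2\ell$. Applying that proposition once more, we obtain $P_{2\ell+1}\to1$ and
\begin{align*}
\rho_n=P_{n+1}\big(\LL^\ell H+o(1)\big)\quad\text{on }Y,\text{ uniformly in }n\ge2\ell .
\end{align*}
For each fixed $r$, (\ref{bounds}) gives $\LL^\ell H=\LL^r\LL^{\ell-r}H=\LL^rH+O(\theta^r)+o(1)$ on $Y$.

Let $\omega_n$ be the law of the state at time $n+2$, restricted to the event that the first collision occurs in step $n+2$. It is the image of $\rho_n1_{D_1}$ under $F^2$. We have $D_1\subset Y$ and $|D_1|=O(\eps)$. Also, the image of $(\LL^rH)1_{D_1}$ under $F^2$ is the image of $H1_{D_{r+1}}$ under $F^{r+2}$. So Proposition \ref{flux} yields
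\begin{align*}
\limsup_{\alpha\to0}\ \sup_{n\ge2\ell}\Big\|\frac{\omega_n}{\eps P_{n+1}}-\sum_{i<j}\nu^{ij}_{r+1}\Big\|_{TV}\le C\theta^r ,
\end{align*}
with $C$ independent of $r$. Hence $\nu_r^{ij}$ is a Cauchy sequence in $r$. Its limit $\nu^{ij}$ is absolutely continuous on $\{x_i=x_j\}$, and by (\ref{kappa}) and (\ref{mass}) it has mass $\kappa(m_i+m_j)^{1/k}$. We conclude that
\begin{align}\label{law}
\frac{\omega_n}{\eps P_{n+1}}\to\sum_{i<j}\nu^{ij}\quad\text{in total variation, uniformly in }n\ge2\ell .
\end{align}
Let $\Omega=\kappa\sum_{i<j}(m_i+m_j)^{1/k}$. Taking masses in (\ref{law}) gives
\begin{align}\label{decay}
P_{n+2}=P_{n+1}\big(1-\eps(\Omega+o(1))\big),\quad\text{uniformly in }n\ge2\ell .
\end{align}

We prove part 2 by induction on $N$. By (\ref{decay}), $\eps$ times the first collision time converges to an exponential variable of rate $\Omega$. By (\ref{law}), given the step of that collision, the law of the state at the end of the step converges in total variation to $\Omega^{-1}\sum\nu^{ij}$, uniformly over the steps after $2\ell+1$. So in the limit exactly one pair merges, and it is chosen independently of the time, with probability proportional to (\ref{rate}). What remains is a network of $N-1$ nodes with the same $\eps$ and $\kappa$. Its initial law converges in total variation to a fixed density, so the induction hypothesis applies. Finally, smooth densities are dense in $L^1$, and the dynamics does not increase total variation distances. The conclusion therefore holds for every initial density.

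For part 1, take $\rho_0=1$ and choose $\alpha_0$ so that the $o(1)$ in (\ref{decay}) is at most $\Omega/2$ in absolute value. Do this for all of the finitely many networks obtained by merging nodes. For $\alpha\le\alpha_0$, almost every state of each such network with at least two nodes has a collision.

For a partition $P$, let $\Delta_P$ be the torus of states that are constant on its blocks. Call a measure regular if it is a sum of measures, each absolutely continuous on some $\Delta_P$. Part 1 follows by induction on $N$ once we know that the dynamics preserves regularity. Impulses do so, since they are local diffeomorphisms of each $\Delta_P$. For the flow between impulses, we use induction on the number of blocks of $P$. Before the first collision of blocks, the flow is a local diffeomorphism of $\Delta_P$.

Suppose that this collision occurs at time $t$, at a state with partition $P'$. Let $\pi$ replace each position by the weighted mean of its block in $P'$. The forces inside these blocks cancel, so near that state $\frac d{dt}\pi x$ is a Lipschitz function of $x$. Choose rational times $t_1<t\le t_2$ sufficiently close to $t$, with $t_2$ not beyond the next impulse. On a small ball around $x(t_1)$, the map $x(t_1)\mapsto\pi x(t_2)$ then differs from $\pi$ by a map with small Lipschitz constant. So it is bi-Lipschitz on each slice parallel to $\Delta_{P'}$. By Fubini's theorem, it sends absolutely continuous measures on $\Delta_P$ to absolutely continuous measures on $\Delta_{P'}$. On the solutions in question, $\pi x(t_2)=x(t_2)$. Countably many balls and times cover all first collisions, and the induction hypothesis applies from $t_2$ on. This proves that regularity is preserved.
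\end{proof}

\section{Conclusion}
For all-to-all networks of expanding circle maps with a coupling that satisfies (A2), every sufficiently weak coupling synchronizes almost every state in finite time. The inverse function of the settling-time integral fixes the time scale. On that scale the deterministic network converges to a coalescent with the explicit rates (\ref{kappa}) and (\ref{rate}). The convergence is in law and for fixed $N$. The proof uses that the states are scalar and that merged nodes never separate, so it does not cover general graphs or nodes of higher dimension.

\bigskip
\noindent{\bf\Large References}
\begin{description}
\item Aldous, D. J. (1999). Deterministic and stochastic models for coalescence (aggregation and coagulation): a review of the mean-field theory for probabilists, \emph{Bernoulli}, 5, 3--48.

\item Bahsoun, W., and S\'elley, F. M. (2022). Map lattices coupled by collisions: hitting time statistics and collisions per lattice unit, \emph{Ann. Henri Poincar\'e}, 23.

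\item Baladi, V. (2000). \emph{Positive Transfer Operators and Decay of Correlations}, World Scientific.

\item Bertozzi, A. L., Carrillo, J. A., and Laurent, T. (2009). Blow-up in multidimensional aggregation equations with mildly singular interaction kernels, \emph{Nonlinearity}, 22, 683--710.

\item Bhat, S. P., and Bernstein, D. S. (2000). Finite-time stability of continuous autonomous systems, \emph{SIAM J. Control Optim.}, 38, 751--766.

\item Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). \emph{Regular Variation}, Cambridge University Press.

\item Cencini, M., and Torcini, A. (2005). Nonlinearly driven transverse synchronization in coupled chaotic systems, arXiv:nlin/0504013.

\item Faranda, D., Ghoudi, H., Guiraud, P., and Vaienti, S. (2018). Extreme value theory for synchronization of coupled map lattices, \emph{Nonlinearity}, 31, 3326--3358.

\item Fujisaka, H., and Yamada, T. (1983). Stability theory of synchronized motion in coupled-oscillator systems, \emph{Prog. Theor. Phys.}, 69, 32--47.

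\item Keller, G., and Liverani, C. (2009). Rare events, escape rates and quasistationarity: some exact formulae, \emph{J. Stat. Phys.}, 135, 519--534.

\item Lai, Y.-C., and Grebogi, C. (1993). Synchronization of chaotic trajectories using control, \emph{Phys. Rev. E}, 47, 2357--2360.

\item Lu, W. L., and Chen, T. P. (2004). Synchronization analysis of linearly coupled networks of discrete time systems, \emph{Physica D}, 198, 148--168.

\item Lu, W. L., Liu, X. W., and Chen, T. P. (2016). A note on finite-time and fixed-time stability, \emph{Neural Networks}, 81, 11--15.

\item Lushnikov, A. A. (1978). Coagulation in finite systems, \emph{J. Colloid Interface Sci.}, 65, 276--285.

\item Marcus, A. H. (1968). Stochastic coalescence, \emph{Technometrics}, 10, 133--143.

\item Park, J., Poyato, D., and Soler, J. (2021). Filippov trajectories and clustering in the Kuramoto model with singular couplings, \emph{J. Eur. Math. Soc.}, 23, 3193--3278.

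\item Polyakov, A. (2012). Nonlinear feedback design for fixed-time stabilization of linear control systems, \emph{IEEE Trans. Autom. Control}, 57, 2106--2110.

\item Viana, M. (1997). \emph{Stochastic Dynamics of Deterministic Systems}, IMPA.

\item Wang, L., and Xiao, F. (2010). Finite-time consensus problems for networks of dynamic agents, \emph{IEEE Trans. Autom. Control}, 55, 950--955.
\end{description}

\end{document}
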